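# Who Leads Whom? A Phase Transition for the Direction of Ties in a Hub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hub model infers a latent network from observed groups, each recruited by one unobserved member. He et al. (2024) allow this network to be asymmetric, although a group is an unordered set and shows no direction. This paper asks how many groups are needed to learn who recruits whom. We study a hub model on $n$ nodes in which every node can be a hub, all pairs have the same total tie strength, and the ties point along a uniformly random tournament. The mean number $c$ of recruits, the asymmetry $\varepsilon$ and the weight of the null component are fixed and known. We find an explicit constant $\alpha_*$ such that, from $\alpha n^2$ groups with $\alpha>\alpha_*$, a polynomial-time estimator orients the ties better than chance. If $\varepsilon^2(1+Kc)\le1$, where $K$ is an absolute constant, the threshold is exact: no estimator beats chance for $\alpha\le\alpha_*$. Some such condition is necessary. Distinguishing the network from its homogeneous reciprocal counterpart is much easier, and the critical number of groups for that task is of order $n^{3/2}$.

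## 1 INTRODUCTION

Many social networks are never observed directly. What is recorded is which individuals were seen together, in a flock, at a meeting or on a list of authors. Such records are called *grouped data*, and the network behind them has to be estimated.

In the *hub model* of Zhao and Weko (2019), each group is started by one member, the hub, and hub $i$ recruits node $j$ with probability $A_{ij}$. Zhao and Weko assume that $A$ is symmetric. He et al. (2024) remove this assumption and add a *null component* for groups without a hub. Their identifiability conditions rely on *followers*, nodes that are never hubs and that respond differently to different hubs. Their consistency theorems concern groups whose size grows, so that almost every hub can be recognized.

Asymmetry raises a question that these results leave open. Suppose that groups are small and that no follower reveals the hub. Seeing $i$ and $j$ together then shows that they are tied, but not which of them recruited the other. *How many groups does it take to learn the direction of the ties?* To our knowledge this question has not been studied. We answer it in a model where the directions are the only unknowns.

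The first aim of the paper is to show that the answer is a phase transition. If hubs are observed, $\alpha n^2$ groups give an advantage over guessing for every $\alpha>0$. If hubs are hidden, there is no advantage at all until $\alpha$ passes a positive constant. When the groups are small enough or the asymmetry is weak enough, in the sense of condition (6) below, we determine this constant exactly.

The second aim is to attain the constant in polynomial time. The estimator passes information along chains of overlapping groups, which finds the directions up to a global reversal. Groups with four members then resolve the reversal. This part holds for all parameter values.

The third aim is to separate estimation from testing. The model can be told apart from the homogeneous reciprocal network once the number of groups is much larger than $n^{3/2}$, and this order is optimal. Between $n^{3/2}$ and $n^2$ the data thus show that directions are present, yet the ties cannot be oriented better than by tossing coins.

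## 2 HUB MODEL WITH UNKNOWN DIRECTIONS

### 2.1 Model setup

We observe $T$ independent subsets of $V=\{1,\dots,n\}$. With probability $\rho_i$ a group has hub $i$. It then contains $i$, and contains each $j\ne i$ independently with probability $A_{ij}$. With probability $\rho_0$ it has no hub, and contains each $j$ independently with probability $\pi_j$. Hubs are not observed.

Fix $c>0$, $\varepsilon\in(0,1]$ and $r\ge0$, and let $p=c/n$. Let $\sigma$ be a uniformly random tournament. That is, the signs $\sigma_{ij}=-\sigma_{ji}\in\{\pm1\}$ are independent and uniform over $i<j$, and $\sigma_{ii}=0$. Given $\sigma$, set
$$
\frac{A_{ij}}{1-A_{ij}}=p(1+\varepsilon\sigma_{ij}),\qquad \frac{\pi_j}{1-\pi_j}=p,
$$
and, with a common normalizing constant,
$$
\rho_i\propto\prod_{j\ne i}(1-A_{ij})^{-1},\qquad \rho_0\propto\frac rp(1+p)^n .
$$
Thus $\sigma_{ij}=1$ means that $i$ recruits $j$ more readily than $j$ recruits $i$. A hub recruits about $c$ nodes. The weights $\rho_1,\dots,\rho_n$ are asymptotically equal, and are chosen so that all nodes are equally likely to appear alone. The null weight tends to $r/(r+c)$, and $r=0$ removes the null component. Followers that treat all components alike would be independent of everything else, so we omit them.

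The probability of a group $S$ is proportional to
$$
p^{|S|-1}\Big\{r+\sum_{i\in S}\prod_{j\in S\setminus i}(1+\varepsilon\sigma_{ij})\Big\}.
$$
Let $P_0$ be the distribution obtained with $\varepsilon=0$, which is the homogeneous reciprocal network. Write $m=|S|$ and $b_m=1/(m+r)$. Then
$$
P_\sigma(S)=\frac{P_0(S)f_S(\sigma)}{Z(\sigma)},\qquad P_0(S)=\frac{p^m(m+r)}{(1+p)^{n-1}\{c+r(1+p)\}},\tag{1}
$$
where $Z(\sigma)$ is a normalizing constant, $f_S=1$ for $m\le2$, and
$$
f_S(\sigma)=1+b_m\sum_{i\in S}\ \sum_{D\subset S\setminus i,\ |D|\ge2}\varepsilon^{|D|}\prod_{j\in D}\sigma_{ij}\qquad(m\ge3).\tag{2}
$$
Note that $0\le f_S\le2^m$. The terms with $|D|=1$ cancel because $\sigma$ is antisymmetric. Consequently
$$
\mathbb E[f_S\mid\sigma_{ij}]=1\quad\text{for every pair }\{i,j\}.\tag{3}
$$
Information about one direction comes only through the others, and this causes the phase transition.

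**Definition 1.** The *accuracy* of an estimator $\hat\sigma$ is $\binom n2^{-1}\sum_{i<j}\mathbb P(\hat\sigma_{ij}=\sigma_{ij})$. A sequence of estimators achieves *weak recovery* if its accuracy has lower limit greater than $1/2$. Weak recovery is *impossible* if the accuracy of every sequence of estimators tends to $1/2$.

Estimators may use $c$, $\varepsilon$ and $r$. It is convenient to randomize the sample size. In the *Poisson experiment of level $\alpha$*, the set $S$ is observed $N_S$ times. Given $\sigma$, the counts are independent and
$$
N_S\sim\mathrm{Poisson}(\mu_Sf_S(\sigma)),\qquad \mu_S=\mu_{|S|}=\alpha n^2P_0(S).
$$

**Lemma 1.** *We have $\mathbb E(Z-1)^2=O(n^{-3})$. Moreover, suppose that $T/n^2\to\alpha>0$. Up to an error $o(1)$ in total variation, jointly with $\sigma$, the $T$ groups can simulate the Poisson experiment of any level below $\alpha$, and can be simulated from Poisson experiments of levels $\alpha_n\to\alpha$.*

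The proofs of all results are in the Supplementary Materials.

### 2.2 Threshold for estimating the directions

By (1), the mean number of groups of size $m$ containing a given pair tends to
$$
\nu_m=\lim_n\binom{n-2}{m-2}\mu_m=\alpha\,\frac{m+r}{c+r}\,\frac{e^{-c}c^m}{(m-2)!}.
$$
By (2), each such group links the pair to $2(m-2)$ adjacent pairs, with coefficient $\theta_m=b_m\varepsilon^2$. Define
$$
\kappa=\sum_{m\ge3}2(m-2)\nu_m\theta_m^2=\frac{\alpha}{\alpha_*},\tag{4}
$$
where
$$
\frac1{\alpha_*}=\frac{2\varepsilon^4c^3}{c+r}\,\mathbb E\,\frac1{\xi+3+r},\qquad \xi\sim\mathrm{Poisson}(c).\tag{5}
$$
The equation $\kappa=1$ is the analogue of the bound of Kesten and Stigum (1966). Without the null component,
$$
\alpha_*=\frac{1}{2\varepsilon^4\{c-2+2(1-e^{-c})/c\}}.
$$
In this subsection $T/n^2\to\alpha\in(0,\infty)$.

**Theorem 1.** *For all $c>0$, $\varepsilon\in(0,1]$ and $r\ge0$, if $\alpha>\alpha_*$, then a randomized polynomial-time algorithm achieves weak recovery.*

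The algorithm is given in Section 3. The next theorem is the converse.

**Theorem 2.**

*(i) For all $c>0$, $\varepsilon\in(0,1]$ and $r\ge0$, weak recovery is impossible when $\alpha$ is sufficiently small.*

*(ii) There is an absolute constant $K$ such that, if*
$$
\varepsilon^2(1+Kc)\le1,\tag{6}
$$
*then weak recovery is impossible for every $\alpha\le\alpha_*$.*

Under (6), weak recovery is therefore possible if and only if $\alpha>\alpha_*$. Condition (6) holds for any $c$ when $\varepsilon$ is small, and for any $\varepsilon<1$ when $c$ is small. It does not involve the null component.

**Remark.** The threshold disappears when there is direct evidence about the hub. Take $r=0$. For any $\alpha>0$, a positive fraction of the pairs $\{i,j\}$ occur as groups, and such a group has hub $i$ with probability $(1+\varepsilon\sigma_{ij})/2$. Observing hubs therefore gives weak recovery for every $\alpha>0$. A single follower can do the same. If it joins hub $i$ with known probability $a_i$, then it accompanies the group $\{i,j\}$ with probability $(a_i+a_j)/2+\varepsilon\sigma_{ij}(a_i-a_j)/2$. This suffices whenever $|a_i-a_j|$ is bounded away from zero for a positive fraction of pairs.

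Condition (6) cannot simply be deleted.

**Theorem 3.** *There is an absolute constant $K'$ with the following property. Let $r=0$, $c\ge3$, $c\varepsilon^2\ge K'\log c$ and $\alpha\ge300$. Let $\hat\sigma$ maximize the likelihood over tournaments whose row sums are at most $n^{2/3}$ in absolute value. With probability tending to one, $\hat\sigma$ orients more than two thirds of the ties correctly.*

For $r=0$ we have $\alpha_*\ge1/(2c\varepsilon^4)$, because $\mathbb E(\xi+1)^{-1}\le1/c$. When $c\varepsilon^2=K'\log c$, this bound is of order $c/\log^2c$. For large groups, exhaustive search can thus beat $\alpha_*$ by an arbitrarily large factor.

### 2.3 Testing for the presence of directions

Consider the hypothesis that the groups are drawn from $P_0$, against the alternative that they are drawn from $P_\sigma$ for one random $\sigma$.

**Theorem 4.** *Fix $c>0$, $\varepsilon\in(0,1]$ and $r\ge0$. If $T/n^{3/2}\to\infty$, there is a test whose two error probabilities tend to zero. If $T/n^{3/2}\to0$, the total variation distance between the two laws of the data tends to zero.*

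## 3 ESTIMATION ABOVE THE THRESHOLD

### 3.1 Chains of groups

Suppose that $\alpha>\alpha_*$. Choose $\alpha_1>\alpha_*$ and $\alpha_2>0$ with $\alpha_1+\alpha_2<\alpha$. By Lemma 1 and random splitting, we may work with two Poisson experiments $N$ and $N'$ of these levels, independent given $\sigma$. Their baseline means are denoted by $\mu$ and $\mu'$. By (4), there are constants $m_0\ge3$ and $\lambda_0>1$ such that, for large $n$,
$$
\lambda:=\sum_{m=3}^{m_0}2(m-2)\binom{n-2}{m-2}\mu_m\theta_m^2\ge\lambda_0 .
$$
Let $\zeta=\max(1/2,1/\lambda_0)$, and let $L=O(\log n)$ be the least integer with $\zeta^L\le n^{-3}$.

For an ordered pair $e=(i,j)$ of distinct nodes, write $\sigma_e=\sigma_{ij}$. A *chain* is a sequence $\gamma=(e_0,S_1,e_1,\dots,S_L,e_L)$ of ordered pairs and sets with two properties:

(i) $S_t$ consists of the nodes of $e_{t-1}$ and between $1$ and $m_0-2$ *new* nodes, which have not appeared earlier in the chain;

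(ii) $e_t$ is obtained by replacing one coordinate of $e_{t-1}$ with a new node of $S_t$.

Writing $\theta_S=\theta_{|S|}$, define
$$
w(\gamma)=\prod_{t=1}^L\frac{\mu_{S_t}\theta_{S_t}^2}{\lambda},\qquad
Y_\gamma=\prod_{t=1}^L\frac{N_{S_t}-\mu_{S_t}}{\mu_{S_t}\theta_{S_t}},\qquad
X(e,e')=n^2\sum_{\gamma:\ e_0=e,\ e_L=e'}w(\gamma)Y_\gamma .
$$

**Lemma 2.** *Let $e$ and $e^*$ be independent uniform ordered pairs. Then*
$$
\mathbb E\,\sigma_e\sigma_{e^*}X(e,e^*)\to1,\qquad \mathbb E\,X(e,e^*)^2=O(1).
$$
*The same holds for a randomized approximation $\tilde X$ of $X$ that is computable in polynomial time.*

### 3.2 Algorithm

The products $\sigma_e\sigma_{e^*}$ are unchanged when every tie is reversed. The terms of (2) with $|D|=3$ change sign, and they first occur in groups of four. Let $[x]_B$ be the truncation of $x$ to $[-B,B]$, and let $B$ and $B'$ be sufficiently large constants.

**Algorithm 1.**

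1. Choose a uniform ordered pair $e^*$, and set $s_{ij}=[\tilde X((i,j),e^*)]_B/B$ for $i\neq j$.
2. Center each row: $y_{ij}=s_{ij}-(n-1)^{-1}\sum_{k\ne i}s_{ik}$.
3. Compute $W_{ij}=\sum_{k,l}N'_{\{i,j,k,l\}}\,y_{ik}y_{il}$, where $i,j,k,l$ are distinct.
4. For $i<j$, output a random sign $\hat\sigma_{ij}$ with mean $([W_{ij}]_{B'}-[W_{ji}]_{B'})/(2B')$.

Step 3 is quadratic in $y$, so the unknown sign $\sigma_{e^*}$ cancels.

## 4 SUMMARY AND DISCUSSION

In a homogeneous hub model with random directions, hiding the hubs creates a threshold of order $n^2$ for estimating who leads whom. We located it exactly under (6), attained it in polynomial time, and showed that the critical order for testing is $n^{3/2}$.

Several questions remain. We do not know the exact threshold when (6) fails, or whether the gain in Theorem 3 is available in polynomial time. The running time of Algorithm 1 is a polynomial of high degree, so the algorithm is not a practical proposal. It would be useful to know whether the EM algorithm succeeds down to $\alpha_*$.

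We close with related work. For the two-community stochastic block model, the threshold was predicted by Decelle et al. (2011) and proved by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). For hypergraph block models, algorithms are due to Pal and Zhu (2021) and, with varying edge sizes, Fernandez, Stephan and Zhu (2026). Converses are due to Gu and Polyanskiy (2023) and Gu (2026). Those results place the unknowns on nodes, any of which may share an edge. Here the unknowns sit on pairs, and each observation involves all pairs in a set. With order $n^2$ groups this creates order $n$ short cycles rather than a bounded number, which is why testing and estimation separate. Kunisky, Spielman and Yu (2024) find a separation of this kind in a different problem, where the tournament is observed and a ranking is hidden.

Several techniques are borrowed. The reduction to a tree follows Mossel, Neeman and Sly (2015). Bounding the information passed by one hyperedge follows Gu and Polyanskiy (2023). Gu (2026) observed that a second-order gain from combining branches can offset a positive second-order term in such a bound, and our proof of Theorem 2(ii) has this form. Self-avoiding walks, evaluated by the color coding of Alon, Yuster and Zwick (1995), are used as in Hopkins and Steurer (2017). Exhaustive search below the Kesten–Stigum bound appears in Banks et al. (2016).

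# Supplementary Materials

Unless stated otherwise, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

## A Proofs in Section 2.1

*Proof of Lemma 1.* Summing over $S$ gives
$$
Z(\sigma)=1+\frac an\sum_i\Big\{\prod_{j\ne i}(1+\eta\sigma_{ij})-1\Big\},\qquad \eta=\frac{p\varepsilon}{1+p},\quad a=\frac c{c+r(1+p)}.\tag{7}
$$
The linear terms cancel and the remaining monomials are orthonormal. Hence $\mathbb E(Z-1)^2\le n^{-1}\sum_{d\ge2}(n\eta^2)^d=O(n^{-3})$.

The Poisson experiment of level $\alpha$ consists of $\mathrm{Poisson}(\alpha n^2Z)$ independent groups from $P_\sigma$. By Pinsker's inequality, this sample size is within $\sqrt\alpha\,n|Z-1|$ of $\mathrm{Poisson}(\alpha n^2)$ in total variation. The mean of this bound is $O(n^{-1/2})$. Both simulations are now obtained by discarding groups, with $\alpha_n=T/n^2+n^{-1/2}$ in the second. ∎

## B Proofs in Section 2.2

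Theorem 1 is proved in Section D. For Theorem 2 we use the following tree.

The root is the pair $\{1,2\}$, with a uniform sign. Each pair $e$ produces, independently for each $m\ge3$, a $\mathrm{Poisson}(\nu_m)$ number of groups $S$ made of $e$ and $m-2$ new nodes. The other pairs in $S$ are children of $e$. Given $\sigma_e$, their signs have density $f_S$ with respect to the uniform law. This is a probability density by (3).

Let $M_\ell$ be the conditional mean of $\sigma_{12}$ given the tree to depth $\ell$ and the signs at depth $\ell$. Put $q_\ell=\mathbb EM_\ell^2$, so that $q_0=1$. Exchanging nodes 1 and 2 preserves the construction and reverses the root sign. Hence $M_\ell$ has a symmetric distribution.

**Lemma S1.** *In Poisson experiments of levels $\alpha_n\to\alpha$, for every fixed $\ell$,*
$$
\limsup_n\mathbb E\big[\mathbb E(\sigma_{12}\mid N)^2\big]\le q_\ell .
$$

*Proof.* By the bounded differences inequality and a union bound, $\sigma$ has two properties with probability tending to one. First, all row sums are at most $n^{2/3}$ in absolute value. Second, for each fixed $m$ and uniformly over pairs $e$, adding a random ordered list of $m-2$ nodes to $e$ gives an asymptotically uniform pattern of signs on the new pairs. Condition on such a $\sigma$.

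Explore from $\{1,2\}$, breadth first. For each discovered pair of depth less than $\ell$, reveal the observed groups of size at least three that contain it. Counts not yet examined remain independent Poisson variables. Consider the groups that consist of the current pair and $m-2$ unseen nodes, listed in random order, and that show a given sign pattern. Their number is Poisson, with mean tending to $\nu_m2^{1-\binom m2}f_S$, where $f_S$ is evaluated at the pattern.

Since $f_S\le2^m$ and $\sum_m2^m\nu_m<\infty$, sizes above a large constant contribute arbitrarily little. Also, the mean number of groups containing three given nodes is $O(1/n)$. So with probability tending to one, each revealed group adds only unseen nodes. The explored structure, with its signs, therefore converges in total variation to the tree.

Let $\mathcal I$ be the set of discovered pairs of depth less than $\ell$. It is determined by $N$, and $|\mathcal I|=O_p(1)$. Revealing all signs outside $\mathcal I$ can only increase the second moment of the conditional mean. The posterior of the signs in $\mathcal I$ is then proportional to
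$$
e^{-\alpha_nn^2Z(\sigma)}\prod_{S\text{ revealed}}f_S(\sigma).
$$
By (7), reversing $\sigma_{ij}$ changes $Z$ by at most
$$
\frac{2\eta}n\Big|\prod_{k\ne i,j}(1+\eta\sigma_{ik})-\prod_{k\ne i,j}(1+\eta\sigma_{jk})\Big|=O(n^{-7/3}),
$$
because the row sums are $O(n^{2/3})$. The exponential factor is thus constant up to a factor $1+o_p(1)$. The remaining product is the posterior on the tree, which proves the lemma. ∎

Fix $\ell$ and $m\ge3$. Let $(x_{ij})$ be an antisymmetric $m\times m$ array with $x_{12}=0$, whose other entries above the diagonal are independent copies of $\varepsilon M_\ell$. Put
$$
R_i=\prod_{j\ne i}(1+x_{ij}),\qquad \Delta=R_1-R_2,\qquad F=1+b_m\sum_{i=1}^m(R_i-1),\qquad J_m=\mathbb E\frac{\Delta^2}F .
$$
Since $mb_m\le1$ and $R_i\ge0$, we have $F\ge b_m|\Delta|$. We read $0/0$ as $0$.

**Lemma S2.** $\ 1-q_{\ell+1}\ge\exp\big(-\sum_{m\ge3}\nu_mb_m^2\varepsilon^2J_m\big)$.

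*Proof.* Consider one group of size $m$ at the root. The observations descending from a child $e$ have likelihood ratio $1+\sigma_eM_e$ against their law under a uniform sign, where $M_e$ is the corresponding conditional mean. As $f_S$ is multilinear, averaging over the signs of the children replaces each $\varepsilon\sigma_e$ by $\varepsilon M_e$. So $\sigma_{12}$ and these observations have joint density $F+b_m\varepsilon\sigma_{12}\Delta$ with respect to the product law.

The conditional mean of $\sigma_{12}$ from this group alone is therefore $b_m\varepsilon\Delta/F$. Its second moment is $I_m=b_m^2\varepsilon^2J_m$. Its distribution is symmetric, by exchanging 1 and 2.

Now take two conditionally independent observations of a uniform sign, with conditional means $u$ and $u'$, where $u'$ is symmetric. Their joint density with respect to the product of the marginals is $1+uu'$. The combined conditional mean is $u''=(u+u')/(1+uu')$. Writing $\mathbb E_\otimes$ for expectation under the product law, and using $1/(1+t)\ge1-t$,
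$$
1-\mathbb Eu''^2=\mathbb E_\otimes\frac{(1-u^2)(1-u'^2)}{1+uu'}\ge\mathbb E_\otimes(1-u^2)(1-u'^2)(1-uu')=(1-\mathbb Eu^2)(1-\mathbb Eu'^2).
$$
Apply this to the groups at the root one at a time. Averaging the resulting product of factors $1-I_m$ over the Poisson numbers of groups gives the claim. ∎

**Lemma S3.** *Let $v=\varepsilon^2q_\ell$ and $k=m-2$. Then $J_3\le2v+v^2$. For all $m\ge3$, with an absolute constant $C$,*
$$
J_m\le2kv+Ck^2v^2e^{Ck\varepsilon^2}.
$$

*Proof.* Write $b=b_m\le1/m$. For $m=3$, put $x=x_{13}$ and $y=x_{23}$, so that $\Delta=x-y$ and $F=1+bxy$. Averaging over the sign of $y$ turns $\Delta^2/F$ into
$$
\frac{x^2+y^2+2bx^2y^2}{1-b^2x^2y^2}=x^2+y^2+x^2y^2\,\frac{2b+b^2(x^2+y^2)}{1-b^2x^2y^2}.
$$
The last fraction is at most $2b/(1-b)\le1$. This proves the first bound.

In general, let $Q_i=R_i-1-\sum_jx_{ij}$ be the part of $R_i$ of degree at least two. Then $U:=F-1=b\sum_iQ_i$, and
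$$
J_m=\mathbb E\Delta^2-\mathbb E\Delta^2U+\mathbb E\frac{\Delta^2U^2}F.
$$

*First term.* It equals $2\{(1+v)^k-1\}\le2kv+k^2v^2e^{kv}$.

*Second term.* By independence and symmetry of the entries, $\mathbb ER_1^2Q_1\ge0$ and $\mathbb ER_1^2Q_i=0$ for $i\ne1$. Also $\mathbb ER_1R_2Q_i$ equals $v^2$ for $i\ge3$, and equals $(1+v)^k-1-kv$ for $i=1,2$. Hence
$$
-\mathbb E\Delta^2U\le2\,\mathbb ER_1R_2U\le2b\,(kv^2+k^2v^2e^{kv}).
$$

*Third term.* We use $U^2\le b^2m\sum_iQ_i^2$. Suppose first that $\varepsilon^2\le1/2$. The arithmetic–geometric mean inequality gives
$$
\frac1m\sum_iR_i\ge\prod_{i<j}(1-x_{ij}^2)^{1/m}\ge e^{-m\varepsilon^2},
$$
and so $F\ge e^{-m\varepsilon^2}$. Also $\Delta^2\le R_1^2+R_2^2$.

Expand $Q_i^2$ over pairs of monomials, indexed by sets $D,D'$ of size at least two. In $\mathbb ER_1^2Q_i^2$, each variable indexed by $D\cup D'$ contributes a factor of absolute value at most $2v$. The other variables together contribute at most $(1+v)^k$. A union of size $d$ arises from at most $3^d$ pairs $(D,D')$. Therefore
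$$
\mathbb ER_1^2Q_i^2\le(1+v)^k\sum_{d\ge2}\binom{m-1}d(6v)^d\le18m^2v^2e^{7mv},
$$
and the third term is at most $36m^2v^2e^{8m\varepsilon^2}$.

If $\varepsilon^2>1/2$, use $\Delta^2/F\le|\Delta|/b\le2^m/b$ and $\mathbb EQ_i^2\le m^2v^2e^m$. The third term is then at most $m^32^me^mv^2\le m^2v^2e^{6m\varepsilon^2}$. Since $m\le3k$, the lemma follows. ∎

*Proof of Theorem 2.* By Lemma S3,
$$
J_m\le2(m-2)v\{1+v\,h(m-3)\},\qquad h(j)=\tfrac12+Cje^{Cj\varepsilon^2},
$$
with $C$ absolute. The terms of (4), divided by $\kappa$, define a distribution for $m-3$. It is the $\mathrm{Poisson}(c)$ law reweighted by the decreasing function $1/(\xi+3+r)$. Since $h$ is increasing, its mean under this distribution is at most
$$
\bar h=\mathbb Eh(\xi)=\tfrac12+Cc\exp\{C\varepsilon^2+c(e^{C\varepsilon^2}-1)\}.
$$
Lemma S2 now gives
$$
q_{\ell+1}\le1-\exp\{-\kappa(q_\ell+\varepsilon^2\bar h\,q_\ell^2)\}.\tag{8}
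$$
In particular $q_{\ell+1}\le\kappa(1+\bar h)q_\ell$, so $q_\ell\to0$ when $\alpha$ is small.

For (ii), note that $e^{C\varepsilon^2}-1\le e^C\varepsilon^2$. So there is an absolute $K\ge1$ such that $\bar h\le(1+Kc)/2$ whenever $c\varepsilon^2\le1$. Condition (6) implies $c\varepsilon^2\le1$, and hence $\varepsilon^2\bar h\le1/2$. For $0<q\le1$ we have $q+q^2/2<-\log(1-q)$. When $\kappa\le1$, the right side of (8) is therefore a continuous function of $q_\ell$ that lies strictly below the identity on $(0,1]$. Again $q_\ell\to0$.

Finally, by exchangeability of the nodes, no estimator in the Poisson experiment has accuracy farther than $\frac12\mathbb E|\mathbb E(\sigma_{12}\mid N)|$ from $1/2$. Lemmas 1 and S1 complete the proof. ∎

*Proof of Theorem 3.* Let $\mathcal T$ be the set of tournaments in the statement. With probability tending to one, $\sigma\in\mathcal T$ and its operator norm satisfies $\|\sigma\|\le C\sqrt n$. Fix such a $\sigma$, and write $\sigma_k$ for its $k$th row. Let $E$ be the set of groups $S$ in which some member $k$ has $\sum_{j\in S}\sigma_{kj}\ge\frac34c\varepsilon$.

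Let $\tau\in\mathcal T$. All error terms below are uniform in $\tau$. The hub weights of $P_\tau$ are $(1+o(1))/n$. Given that the hub is $i$, the sum $H_k=\sum_{j\in S\setminus i}\sigma_{kj}$ has independent terms, variance at most $2c$, and mean $c\varepsilon\langle\sigma_k,\tau_i\rangle/n+o(1)$. It is independent of the event $k\in S$. By Bernstein's inequality, it deviates from its mean by more than $c\varepsilon/5$ with probability at most $\beta=2e^{-c\varepsilon^2/110}$. Taking $\tau=\sigma$ and $k=i$ gives $P_\sigma(E^c)\le\beta$ for large $n$.

Suppose that $\tau$ agrees with $\sigma$ on at most two thirds of the ties. The numbers $\langle\sigma_i,\tau_i\rangle/(n-1)\in[-1,1]$ then average at most $1/3$. So at least one ninth of them are at most $1/2$. Let the hub be such a node $i$. It meets the inequality defining $E$ with probability at most $\beta$.

For the other members, note that $\sum_k\langle\sigma_k,\tau_i\rangle^2\le n\|\sigma\|^2=O(n^2)$. So only $O(n^{2/3})$ nodes $k$ have $|\langle\sigma_k,\tau_i\rangle|>n^{2/3}$, and with probability $1-o(1)$ none of them is recruited. Each remaining node is recruited with probability at most $2c/n$, and its sum over $S$ is at most $H_k+1$. Since $c\varepsilon\ge K'$, we obtain, for $K'$ large,
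$$
P_\tau(E^c)\ge\tfrac19\{1-(2c+1)\beta\}-o(1)\ge\tfrac1{10},\qquad P_\sigma(E^c)\le\tfrac1{20}.
$$
The total variation distance between $P_\tau$ and $P_\sigma$ is thus at least $1/20$. Their Hellinger affinity is at most $(1-1/400)^{1/2}\le e^{-1/800}$. By Markov's inequality for the square root of the likelihood ratio, $\tau$ has likelihood at least that of $\sigma$ with probability at most $e^{-T/800}$. There are fewer than $2^{n^2/2}$ tournaments, and $300/800>(\log2)/2$. A union bound finishes the proof. ∎

## C Proofs in Section 2.3

*Proof of Theorem 4.* Suppose that $T/n^{3/2}\to\infty$. Under either hypothesis a positive fraction of the groups are triples, with probability tending to one. Under $P_0$ they are uniform. By (2), $f_S$ equals $1+\theta_3$ on transitive triples and $1-3\theta_3$ on cyclic ones. The fraction of cyclic triples tends to $1/4$ in probability. So the total variation distance between the law of a triple under $P_\sigma$ and the uniform law tends to $3\theta_3/4$.

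For fixed $\delta>0$, the uniform law on $d$ points can be tested against all laws at distance at least $\delta$, with both error probabilities at most $1/3$, from $O(\sqrt d)$ observations (Paninski, 2008). Apply this with $d=\binom n3$ to a growing number of disjoint batches, and take a majority vote.

Now suppose that $T/n^{3/2}\to0$. Form the bipartite graph joining each of the $T$ observed groups to the pairs it contains. Let $\mathcal F$ be the event that this graph is a forest. On $\mathcal F$ some group shares at most one pair with the others. Removing groups one at a time and using (3), we get $\mathbb E_\sigma\prod_tf_{S_t}(\sigma)=1$, where $\mathbb E_\sigma$ averages over the uniform tournament.

Next, $\mathcal F$ has probability tending to one under the alternative. When $Z(\sigma)\ge1/2$, a group contains $u\le4$ given nodes with probability at most $Cn^{-u}$. Let $\Gamma$ be the symmetric matrix indexed by pairs, with zero diagonal and $\Gamma_{ee'}=CTn^{-|e\cup e'|}$. Then $\|\Gamma\|=O(T/n^2)$ and $\|\Gamma\|_F^2=O(T^2/n^3)$. The mean number of cycles is at most
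$$
\sum_{k\ge2}\operatorname{tr}\Gamma^k\le\|\Gamma\|_F^2\sum_{k\ge2}\|\Gamma\|^{k-2}\to0 .
$$

By Lemma 1, $Z^T\to1$ in probability. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the data. For any $\delta\in(0,1)$, (1) gives, uniformly over events $\mathcal E$,
$$
\mathbb P_1(\mathcal E)\le\mathbb P_1(\mathcal F^c)+\mathbb P(Z^T<1-\delta)+\frac{\mathbb P_0(\mathcal E\cap\mathcal F)}{1-\delta}\le\frac{\mathbb P_0(\mathcal E)}{1-\delta}+o(1).
$$
Let $\delta\to0$. ∎

## D Proofs in Section 3

*Proof of Lemma 2.* Two groups of one chain have two nodes in common only if they are consecutive, and the common pair of $S_t$ and $S_{t+1}$ is $e_t$. Call the pairs in $S_t$ other than $e_{t-1}$ and $e_t$ its *inner* pairs. They lie in no other group of the chain.

*Step 1: first moment.* Note that $\sigma_{ji}\sigma_{jk}=\sigma_{ij}\sigma_{kj}$. So whichever coordinate is replaced, averaging (2) over the inner pairs gives
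$$
\mathbb E[f_{S_t}-1\mid\sigma_{e_{t-1}},\sigma_{e_t}]=\theta_{S_t}\sigma_{e_{t-1}}\sigma_{e_t}.\tag{9}
$$
Since $\mathbb E[Y_\gamma\mid\sigma]=\prod_t(f_{S_t}-1)/\theta_{S_t}$, it follows that $\mathbb E\,\sigma_{e_0}\sigma_{e_L}Y_\gamma=1$. By the definition of $\lambda$, the weights $\mu_S\theta_S^2/\lambda$ of the possible next steps of a chain sum to between $1-CL/n$ and $1$. The total weight of the chains starting from a given pair is therefore at most one, and tends to one. This proves the first claim.

For the second claim it suffices to show that, for each fixed chain $\gamma$,
$$
\sum_{\gamma'}w(\gamma')\,|\mathbb EY_\gamma Y_{\gamma'}|\le Cn^{-2},\tag{10}
$$
where $\gamma'=(e'_0,S'_1,\dots,e'_L)$ runs over chains with $e'_0=e_0$ and $e'_L=e_L$.

*Step 2: types of steps.* Let $V_\gamma$ be the set of nodes of $\gamma$. Step $t$ of $\gamma'$ is *shared* if $S'_t$ is a group of $\gamma$. In an unshared step, the new nodes that belong to $V_\gamma$ are called *contacts*. An unshared step is a *contact step* if it has a contact, and is *fresh* otherwise. Let $k$ be the total number of contacts. A *run* is a maximal sequence of consecutive shared steps.

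A shared step needs $e'_{t-1}\subset V_\gamma$, whereas a fresh step produces $e'_t\not\subset V_\gamma$. So a run starts at step 1 or just after a contact step, and there are at most $k+1$ runs. A fresh step with $e'_{t-1}\subset V_\gamma$ is step 1, or follows a contact step or a run. There are at most $2k+2$ such steps.

*Step 3: one pair of chains.* We claim that
$$
|\mathbb EY_\gamma Y_{\gamma'}|\le C^{k+1}\prod_{S\text{ in both chains}}\frac1{\mu_S\theta_S^2}.\tag{11}
$$
Given $\sigma$, the expectation factors over groups. A group in both chains contributes a nonnegative factor of at most $(f_S+C/n)/(\mu_S\theta_S^2)$, since $\mu_S=O(1/n)$. Any other group contributes the bounded factor $(f_S-1)/\theta_S$.

Call a group of the second kind *clean* if none of its inner pairs lies in a group of the other chain. Its inner signs then occur in no other factor. By (9), averaging over them leaves a factor of absolute value one.

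At most $C(k+1)$ groups of the second kind are not clean. Indeed, such a group of $\gamma'$ has a new node in $V_\gamma$, so it belongs to a contact step. Such a group of $\gamma$ has an inner pair in an unshared group of $\gamma'$. The latter has two nodes in $V_\gamma$, so it belongs to a contact step or to a fresh step with $e'_{t-1}\subset V_\gamma$. There are at most $3k+2$ of these, and each contains a bounded number of pairs.

After averaging over the inner signs of the clean groups, we bound all factors of the second kind in absolute value. What remains is $\mathbb E\prod(f_S+C/n)$, taken over the common groups. Remove these in the reverse of their order in $\gamma$, using (3). The expectation is at most $(1+C/n)^L\le C$, which proves (11).

*Step 4: summing over $\gamma'$.* Give a shared step the *cost* $1/\lambda$, and give any other step the cost $\mu_S\theta_S^2/\lambda$. By (11), the term of $\gamma'$ in (10) is at most $C^{k+1}$ times the product of its costs. Whatever the earlier steps, the following bounds hold.

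(a) The possible runs of length $d$ have total cost at most $C\zeta^d$. A run visits distinct consecutive groups of $\gamma$. It is therefore determined by its first group, its direction along $\gamma$ and its last pair, each of which has a bounded number of choices.

(b) The possible fresh steps have total cost at most $1$, and at most $1/2$ if the retained coordinate is prescribed.

(c) The possible contact steps with $j$ prescribed contacts have total cost at most $Cn^{-j}$, because $\mu_m=O(n^{2-m})$.

We split (10) into three cases.

*Case 1: $k\ge3$.* The times and identities of the contacts can be chosen in at most $(CL^2)^k$ ways. Summing (a) over the length of each run gives a constant. The total is at most $\sum_{k\ge3}(CL^2/n)^k=o(n^{-2})$.

*Case 2: $k\le2$, and every $e'_t$ meets $V_\gamma$.* All but a bounded number of the fresh steps start from a pair with exactly one node in $V_\gamma$, and they must retain that node. So all but a bounded number of steps contribute a factor $\zeta$. There are at most $L^C$ choices of contacts and run lengths. The total is at most $CL^C\zeta^L=o(n^{-2})$.

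*Case 3: $k\le2$, and some $e'_t$ misses $V_\gamma$.* Let $t_0$ be the last such time, and put $d=L-t_0$. Let $t_1$ be the first time after $t_0$ with $e'_{t_1}\subset V_\gamma$, which exists because $e'_L=e_L$. The steps in $(t_0,t_1]$ are unshared. So both nodes of $e'_{t_1}$ are contacts made in this interval, and there are no other contacts.

After $t_1$, a fresh step could be followed only by fresh steps, which contradicts $e'_L\subset V_\gamma$. The steps after $t_1$, if there are any, therefore form one run. It ends in $S_L$, the only group of $\gamma$ containing $e_L$. In either event, both contacts lie in the last $d$ groups of $\gamma$. Their identities and times can thus be chosen in at most $Cd^4$ ways.

Each fresh step after $t_0$ must retain its unique node in $V_\gamma$. By (a)–(c), for each choice of contacts the last $d$ steps cost at most $Cn^{-2}\zeta^{d}$. The first $t_0$ steps consist of a possibly empty run followed by fresh steps, and cost at most $C$. The total is at most $Cn^{-2}\sum_dd^4\zeta^d\le Cn^{-2}$. This proves (10).

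*Step 5: computation.* Color the nodes independently and uniformly with $m_0L$ colors. The nodes of a chain receive distinct colors with a probability that depends only on their number and is at least $e^{-m_0L}$. Restrict the sum defining $X$ to such chains, and divide each term by this probability. Given the data, the result is unbiased for $X$. It can be computed by dynamic programming over the step number, the current pair and the set of colors used, in time $2^{m_0L}n^{O(1)}=n^{O(1)}$.

Given $\sigma$, both $\mathbb E|N_S-\mu_S|$ and $\mathbb E(N_S-\mu_S)^2$ are at most $C\mu_S$. So (11) holds for $\mathbb E|Y_\gamma Y_{\gamma'}|$ with $C^L$ in place of $C^{k+1}$. The possible next steps always have total cost at most $C$. Hence $\mathbb E(\sum_\gamma w(\gamma)|Y_\gamma|)^2\le C^L$, where the sum is over chains starting from a given pair. One coloring therefore has mean squared error $n^{O(1)}$. The average $\tilde X$ over polynomially many independent colorings satisfies $\mathbb E(\tilde X-X)^2\to0$. ∎

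*Proof of Theorem 1.* We use the inequality $|x-[x]_B|\le x^2/B$ twice. First, together with Lemma 2, it shows that for large $B$ the average of $\mathbb E\,\sigma_{e^*}\sigma_{ij}s_{ij}$ over $i\ne j$ is bounded below by a positive constant.

Put $u_i=n^{-1}\sum_{k\ne i}y_{ik}\sigma_{ik}$. Replacing $y$ by $s$ changes $u_i$ by at most $n^{-1}|\sum_k\sigma_{ik}|$, whose mean is $O(n^{-1/2})$. By the Cauchy–Schwarz inequality, there is a $\delta>0$ such that, for large $n$,
$$
\frac1n\sum_i\mathbb Eu_i^2\ge\delta .\tag{12}
$$

Given $\sigma$, the counts $N'$ are independent of $y$. Therefore
$$
\frac1{n^2}\sum_{i\ne j}\mathbb E[\sigma_{ij}W_{ij}\mid\sigma,y]=\frac{\mu'_4}{n^2}\sum_{i,j,k,l\text{ distinct}}y_{ik}y_{il}\,\sigma_{ij}f_{\{i,j,k,l\}}(\sigma),\tag{13}
$$
and $n^2\mu'_4$ tends to a positive constant. Expand $\sigma_{ij}f_{\{i,j,k,l\}}$ by (2), using $\sigma_{ij}^2=1$.

Suppose that a resulting monomial contains the sign of one of the pairs $ij$, $jk$, $jl$, $kl$. Fix the two indices outside that pair. Every other factor depends on at most one of the two free indices. The sum over the free indices is thus a bilinear form in $\sigma$ whose vectors have bounded entries, and it is $O(n\|\sigma\|)$. The monomial contributes $O(\|\sigma\|/n)$ to (13), and $\mathbb E\|\sigma\|=O(\sqrt n)$.

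The remaining terms are $b_4\varepsilon^2\sigma_{ik}$, $b_4\varepsilon^2\sigma_{il}$ and $b_4\varepsilon^3\sigma_{ik}\sigma_{il}$. The first two contribute $O(1/n)$, because the rows of $y$ sum to zero. The third contributes
$$
n^2\mu'_4\,b_4\varepsilon^3\cdot\frac1n\sum_iu_i^2+O(1/n).
$$
By (12), the average of $\mathbb E\,\sigma_{ij}W_{ij}$ is bounded below by a positive constant.

Finally, $|W_{ij}|$ is at most eight times the number of four-member groups in $N'$ that contain $i$ and $j$. Given $\sigma$, this number is Poisson with bounded mean, so $\mathbb EW_{ij}^2\le C$. For large $B'$, the average of $\mathbb E\,\sigma_{ij}[W_{ij}]_{B'}$ is then still bounded below by a positive constant. Since
$$
\mathbb E\,\sigma_{ij}\hat\sigma_{ij}=\frac{\mathbb E\,\sigma_{ij}[W_{ij}]_{B'}+\mathbb E\,\sigma_{ji}[W_{ji}]_{B'}}{2B'},
$$
the accuracy of Algorithm 1 has lower limit greater than $1/2$. ∎
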